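\documentclass{scrartcl}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intt}{int}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\diam}{diam}
\addtokomafont{disposition}{\rmfamily}

\begin{document}

\title{Symmetric Separation of Nonconvex Sets and Cones via Differences of Convex Functions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
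\begin{abstract}
We ask in which real Banach spaces arbitrary sets and cones can be separated by a difference of two continuous convex functions (a d.c.\ function). In every subspace of a Hilbert-generated space, and so in every separable Banach space, any two sets at positive distance can be separated with a gap, and every uniformly continuous function is a uniform limit of d.c.\ functions. Our main result is that each of these properties characterizes the subspaces of Hilbert-generated spaces. We prove this for all densities outside a class of cardinals which is empty under the generalized continuum hypothesis, and also if there is no weakly inaccessible cardinal. Separation of all disjoint closed sets, with no gap required, characterizes the spaces with an equivalent locally uniformly rotund norm. Any two closed cones meeting only at the origin can be separated by an envelope of Bishop-Phelps functions if and only if the given norm is locally uniformly rotund.
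\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46B20, 46B26, 46N10, 90C26, 03E02
\end{flushleft}

\section{Introduction}\label{sec:intro}

Scalarization in nonconvex vector optimization rests on \textbf{nonlinear separation theorems} (see, e.g., \cite{GKT}, \cite{Henig}, \cite{Kas}). Many of them use the Bishop-Phelps cones
$$C(x^*,\alpha):=\{x\in X\mid x^*(x)\ge\alpha\|x\|\}\qquad(x^*\in X^*,\ \alpha>0)$$
and the norm-linear functions $x^*-\alpha\|\cdot\|$, $\alpha\in\RR$. Garc\'ia-Casta\~no, G\"unther, Melguizo Padial and Tammer \cite{GGMT} made this approach symmetric by allowing either of the two given cones to lie in the separating cone. By \cite[Th.~4.6]{GGMT}, a norm-linear function separates the unit vectors of two cones with a gap exactly when the convex hulls of these two sets of unit vectors are at positive distance. This is a strong restriction, which already excludes the two coordinate axes of the plane. In \cite[Sec.~6]{GGMT} it is proposed to extend symmetric separation to nonconvex sets that are not cones.

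We look for separation theorems, for sets and for cones, that assume nothing about convex hulls or compactness. A norm-linear function is convex or concave, and exchanging the two sets changes its sign. It is therefore natural to take the separating function from the linear span of the continuous convex functions.

\medskip
Let $(X,\|\cdot\|)$ be a non-zero real Banach space. A cone is a set $C\subseteq X$ with $\{0_X\}\subsetneq C=\RR_+\cdot C$, and its norm-base is $B_C:=\{x\in C\mid\|x\|=1\}$.

\begin{definition}
Non-empty sets $\Omega^1,\Omega^2\subseteq X$ are
\begin{itemize}
\item \textbf{strictly separated} by $\varphi:X\to\RR$ if $\varphi>0$ on $\Omega^1$ and $\varphi<0$ on $\Omega^2$;
\item \textbf{strongly separated} by $\varphi$ if $\inf_{\Omega^1}\varphi>0>\sup_{\Omega^2}\varphi$.
\end{itemize}
We add the words \textbf{in a symmetric way} if the condition holds for $\varphi$ or for $-\varphi$. For two cones and a positively homogeneous $\varphi$, these terms refer to the norm-bases.
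\end{definition}

\begin{definition}
A \textbf{d.c.\ function} is a difference $g-h$ of continuous convex functions $g,h:X\to\RR$. A \textbf{Bishop-Phelps envelope} is a d.c.\ function of the form
$$\psi_D:=\sigma_D-\|\cdot\|,\qquad \sigma_D(x):=\sup_{x^*\in D}x^*(x),$$
where $D\subseteq X^*$ is non-empty and bounded.
\end{definition}

\begin{remark}
If $\psi_D$ strictly separates the cones $C$ and $K$, then the interiors of the Bishop-Phelps cones $C(x^*,1)$, $x^*\in D$, cover $C\setminus\{0_X\}$, and each of these cones meets $K$ only at $0_X$. Separation by one Bishop-Phelps cone is the case where $D$ is a singleton.
\end{remark}

A Banach space is \textbf{Hilbert-generated} if it contains a dense continuous linear image of a Hilbert space. We call $X$ an \textbf{SHG space} if it is isomorphic to a closed subspace of a Hilbert-generated space. By \cite{FGZ}, this holds if and only if $X$ has an equivalent uniformly G\^ateaux smooth norm. All separable Banach spaces are Hilbert-generated. Our results are the following.
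\begin{itemize}
\item (Theorem \ref{th:main}.) Any two sets at positive distance are strongly separated by a d.c.\ function\\
$\iff$ every uniformly continuous function on $X$ is a uniform limit of d.c.\ functions\\
$\iff$ $X$ is an SHG space.
\item (Theorem \ref{th:strict}.) Any two disjoint closed sets are strictly separated by a d.c.\ function\\
$\iff$ $X$ has an equivalent locally uniformly rotund (LUR) norm.
\item (Theorem \ref{th:norm}.) Any two closed cones with $C\cap K=\{0_X\}$ are strictly separated by a Bishop-Phelps envelope\\
$\iff$ the given norm is LUR.
\end{itemize}

\begin{remark}
The first item has one limitation. Sufficiency of the SHG property is proved for all spaces, but necessity is proved only when the density of $X$ is not \emph{exceptional} (Definition \ref{def:exc}). No cardinal below the first weakly inaccessible one and no cardinal of the form $2^\lambda$ is exceptional. Under the generalized continuum hypothesis there are no exceptional cardinals. A variant in which the subtracted convex function is fixed in advance, as the norm is in \cite{GGMT}, holds with no limitation (Theorem \ref{th:kernel}).
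\end{remark}

The closest earlier result is due to Cepedello Boiso \cite[Th.~0]{Cep}: $X$ is superreflexive if and only if every Lipschitz function can be approximated, uniformly on bounded sets, by differences of convex functions \emph{that are bounded on bounded sets}. Versions for super weakly compact convex sets, again with bounded or Lipschitz convex functions, are given in \cite{Raja08}, \cite{LR} and \cite{GR1}. Theorem \ref{th:main} treats the full class of d.c.\ functions and shows that the answer is then very different.

The main difficulty is necessity. A continuous convex function is only guaranteed to be bounded on the members of some countable cover of the unit ball, and the two sets must be chosen before this cover is known. We attach finite dyadic trees to widely spaced points of $X$, and we use Todor\v{c}evi\'c's colourings of pairs \cite{Tod} to decide which tree is attached to which point. Convexity then gives bounds on all of these trees simultaneously, so that a theorem of Grelier and Raja \cite{GR2} applies.

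\medskip
Section \ref{sec:prelim} fixes the notation and states the results that we quote. Section \ref{sec:cond} gives a geometric form of strong separation and an obstruction to it. Section \ref{sec:strong} contains the main theorem. Section \ref{sec:cones} deals with cones and with strict separation, and Section \ref{sec:concl} closes with a consequence for optimization and an open case.

\section{Preliminaries in Real Banach Spaces}\label{sec:prelim}

\subsection{Topological basics and convex functions}

We write $\BB_X$ and $\Sp_X$ for the closed unit ball and the unit sphere, $d(\cdot,\cdot)$ for the distance between points or sets, and $\dens X$ for the least cardinality of a dense subset. If $X$ is infinite-dimensional and $\kappa=\dens X$, then Riesz's lemma and transfinite recursion give vectors
\begin{equation}\label{eq:riesz}
z_\alpha\in\Sp_X\quad(\alpha<\kappa)\qquad\text{with}\qquad\|z_\alpha-z_\beta\|\ge\tfrac12\quad(\alpha\ne\beta).
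\end{equation}

A convex function $X\to\RR$ that is bounded above on some ball is continuous on $X$. For any $u:X\to\RR$ we put
$$\Delta_u(x,y):=\frac{u(x)+u(y)}2-u\Big(\frac{x+y}2\Big).$$
If $u$ is continuous and convex, then for each $x$ there is a continuous affine function $\ell_x\le u$ with $\ell_x(x)=u(x)$. Evaluating $\ell_x\le u$ at $(x+y)/2$ gives
\begin{equation}\label{eq:tangent}
u(y)-\ell_x(y)\ge2\Delta_u(x,y)\qquad(y\in X).
\end{equation}

Suppose that a d.c.\ function $g-h$ strongly separates $\Omega^1$ and $\Omega^2$. After multiplying $g$ and $h$ by a large constant and adding a large multiple of $1+\|\cdot\|$ to both, we have
\begin{equation}\label{eq:normal}
g,h>0\ \text{ on }X,\qquad g-h\ge1\ \text{ on }\Omega^1,\qquad g-h\le-1\ \text{ on }\Omega^2.
\end{equation}

\subsection{Rotund norms}

The norm is \textbf{uniformly convex} if $\|x_n-y_n\|\to0$ whenever $x_n,y_n\in\Sp_X$ and $\|x_n+y_n\|\to2$. It is \textbf{LUR} if this holds for all constant sequences $(x_n)$. If $\|\cdot\|$ is LUR, then so is the norm $(\|x\|^2+t^2)^{1/2}$ on $X\times\RR$. By Enflo's theorem, $X$ is superreflexive if and only if it has an equivalent uniformly convex norm. See \cite{DGZ} for these facts.

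\begin{proposition}[\cite{MOT}, see also \cite{Raja99}]\label{prop:MOT}
Suppose that, for every $\varepsilon>0$, the space $X$ is a union of countably many sets $X_n$ such that each $x\in X_n$ lies in an open half-space $H$ with $\diam(H\cap X_n)\le\varepsilon$. Then $X$ has an equivalent LUR norm.
\end{proposition}

\subsection{Subspaces of Hilbert-generated spaces}

Fix a free ultrafilter $\mathcal U$ on $\NN$ and let $E:=X^{\mathcal U}$ be the ultrapower of $X$. For a bounded set $M\subseteq X$, let $M^{\mathcal U}\subseteq E$ consist of the classes of sequences in $M$, and put
$$\Gamma(M):=\sup\{d(y^{**},E)\mid y^{**}\text{ is in the weak}^*\text{ closure of }M^{\mathcal U}\text{ in }E^{**}\},\qquad\Gamma(\emptyset):=0.$$
The space $X$ is superreflexive if and only if $E$ is reflexive, that is, $\Gamma(\BB_X)=0$. We need one direction of a characterization due to Grelier and Raja.

\begin{proposition}[\cite{GR2}; Th.~5.2 of the arXiv version]\label{prop:GR}
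Suppose that, for every $\varepsilon>0$, the ball $\BB_X$ is a union of countably many convex sets $M_n$ with $\Gamma(M_n)<\varepsilon$. Then $X$ is an SHG space.
\end{proposition}

\begin{lemma}\label{lem:union}
If $X_1,X_2,\dots$ are closed SHG subspaces of $X$ with dense union, then $X$ is an SHG space.
\end{lemma}

\begin{proof}
Take isomorphic embeddings $J_n:X_n\to Y_n$ into Hilbert-generated spaces, with $\|J_nx\|\ge\|x\|$. The $\ell_2$-sum $W$ of the spaces $Y_n$ is Hilbert-generated. Let $Z\subseteq W$ be the $\ell_2$-sum of the spaces $J_nX_n$. The operator $S:Z\to X$, $Sz:=\sum_n2^{-n}J_n^{-1}z_n$, has dense range and norm at most $1$. Let $V$ be the quotient of $X\oplus_1W$ by the closed subspace $\{(Sz,-z)\mid z\in Z\}$. Since $\|x-Sz\|+\|z\|\ge\|x\|$, the space $X$ embeds isometrically in $V$. The image of $W$ in $V$ contains the image of $S(Z)$ and is therefore dense. Hence $V$ is Hilbert-generated.
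\end{proof}

\subsection{Colourings of cardinals}

We identify an ordinal with the set of its predecessors. A cardinal is weakly inaccessible if it is an uncountable regular limit cardinal. The next statement follows from the partition relation $\mu^+\nrightarrow[\mu^+]^2_{\mu^+}$. For regular $\mu$ this relation is due to Todor\v{c}evi\'c \cite{Tod}. For the singular case see \cite[Cor.~2.4]{Rinot} or \cite[proof of Th.~A]{CS}.

\begin{proposition}\label{prop:Tod}
Let $\mu$ be an infinite cardinal that is regular or is not a limit of weakly inaccessible cardinals, and let $\kappa=\mu^+$. Then there is a map $c:\kappa^2\to\kappa$ such that $c(I^2)=\kappa$ for every $I\subseteq\kappa$ of cardinality $\kappa$.
\end{proposition}

\begin{definition}\label{def:exc}
A cardinal $\kappa$ is \textbf{exceptional} if $\kappa^{\aleph_0}>\kappa$ and $\kappa=\mu^+$, where $\mu$ has countable cofinality and is a limit of weakly inaccessible cardinals.
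\end{definition}

Corson and Shelah \cite{CS} used the property in the next lemma to construct strongly bounded groups. Cases 1--3 of the proof parallel their case distinction.

\begin{lemma}\label{lem:colour}
Let $\kappa$ be a non-exceptional cardinal of uncountable cofinality. There is a map $c:\kappa^4\to\kappa$ such that, whenever $\kappa$ is the union of sets $I_0\subseteq I_1\subseteq\cdots$, we have $c(I_j^4)=\kappa$ for some $j$.
\end{lemma}

\begin{proof}
It is enough to find a map of at most four variables. All values not specified below are $0$. The following cases are exhaustive.

\textit{Case 1:} Proposition \ref{prop:Tod} applies to $\kappa$. Its map works, because some $I_j$ has cardinality $\kappa$.

\textit{Case 2:} $\kappa$ is a limit cardinal. For $\beta<\kappa$ put $\lambda_\beta:=\max\{|\beta|,\aleph_0\}^{++}<\kappa$, and let $c_\beta$ be the map of Proposition \ref{prop:Tod} for $\lambda_\beta$. Put $c(\beta,\alpha_1,\alpha_2):=c_\beta(\alpha_1,\alpha_2)$ for $\alpha_1,\alpha_2<\lambda_\beta$. For each $\beta$ there is $j$ with $\beta\in I_j$ and $|I_j\cap\lambda_\beta|=\lambda_\beta$, and then $c(I_j^3)\supseteq\beta$. Since $\kappa$ has uncountable cofinality, one $j$ serves for an unbounded set of $\beta$.

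\textit{Case 3:} $\kappa=\mu^+$ with $\mu$ singular of uncountable cofinality. Let $c'$ be the map of Case 2 for $\mu$. For $\mu\le\beta<\kappa$ choose a bijection $e_\beta:\beta\to\mu$ and put
$$c(\beta,\alpha_1,\alpha_2,\alpha_3):=e_\beta^{-1}\big(c'(e_\beta(\alpha_1),e_\beta(\alpha_2),e_\beta(\alpha_3))\big)\qquad(\alpha_1,\alpha_2,\alpha_3<\beta).$$
The sets $e_\beta(I_j\cap\beta)$ increase and cover $\mu$. So for each such $\beta$ we have $c(I_j^4)\supseteq\beta$ for some $j$, and we finish as in Case 2.

\textit{Case 4:} $\kappa^{\aleph_0}=\kappa$. List all sequences $\omega\to\kappa$ as $(s_\beta)_{\beta<\kappa}$, and let $c'$ be the map of Proposition \ref{prop:Tod} for $\omega_1$. Put $c(\beta,\alpha_1,\alpha_2):=s_\beta(c'(\alpha_1,\alpha_2))$ whenever this is defined. Suppose that for each $j$ there is $\xi_j\in\kappa\setminus c(I_j^3)$. Choose $\beta$ with $s_\beta=(\xi_j)_j$, and then $j$ such that $\beta\in I_j$ and $I_j\cap\omega_1$ is uncountable. The map $c'$ takes the value $j$ on $(I_j\cap\omega_1)^2$. Hence $\xi_j\in c(I_j^3)$, a contradiction.
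\end{proof}

\section{On Geometric Conditions for Strong Separation}\label{sec:cond}

\subsection{Separation by convex layers}

In \cite{GGMT}, one convex cone contains one of the given cones and avoids the other. Strong separation by d.c.\ functions corresponds to letting the two sets exchange these roles repeatedly.

\begin{definition}
Sets $\Omega^1,\Omega^2\subseteq X$ are \textbf{separated by convex layers} if there are closed convex sets $\emptyset=L_0\subseteq L_1\subseteq\cdots$ with union $X$ such that
$$\Omega^1\subseteq\bigcup_{k\ge0}(L_{2k+1}\setminus L_{2k})\qquad\text{and}\qquad\Omega^2\subseteq\bigcup_{k\ge0}(L_{2k+2}\setminus L_{2k+1}).$$
\end{definition}

\begin{proposition}\label{prop:layers}
Let $\Omega^1,\Omega^2\subseteq X$ be non-empty.
\begin{itemize}
\item[$1^\circ$] If a d.c.\ function strongly separates them, then they are separated by convex layers.
\item[$2^\circ$] If $\Omega^1+r\BB_X$ and $\Omega^2+r\BB_X$ are separated by convex layers for some $r>0$, then a d.c.\ function strongly separates $\Omega^1$ and $\Omega^2$.
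\end{itemize}
\end{proposition}

\begin{proof}
$1^\circ$. With $g,h$ as in \eqref{eq:normal}, put $L_{2k}:=\{g\le k,\ h\le k\}$ and $L_{2k+1}:=\{g\le k+1,\ h\le k\}$. If $x\in\Omega^1$ and $k<g(x)\le k+1$, then $x\in L_{2k+1}\setminus L_{2k}$. If $x\in\Omega^2$ and $k<h(x)\le k+1$, then $x\in L_{2k+2}\setminus L_{2k+1}$.

$2^\circ$. Put $t_k:=r$ if $L_k=\emptyset$, and otherwise
$$t_k:=\min\{r,d(\cdot,L_k)\}=d(\cdot,L_k)-\max\{d(\cdot,L_k)-r,0\}.$$
By Baire's theorem some $L_k$ has an interior point $w$. Every $x$ is the midpoint of $w$ and $2x-w$, so it is interior to $L_k$ for all large $k$. Hence, near any point, the two convex functions on the right vanish for all but finitely many $k$. It follows that $\varphi:=\sum_{k\ge0}(t_{2k}-t_{2k+1})$ is d.c.

We have $t_j(x)=t_{j+1}(x)$ whenever $x+r\BB_X$ misses $L_{j+1}\setminus L_j$. So all terms of $\varphi$ vanish on $\Omega^2$, while on $\Omega^1$ the sum telescopes to $t_0=r$. Thus $\varphi-r/2$ separates strongly.
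\end{proof}

\subsection{Trees as an obstruction}

A \textbf{tree of height $m$} is a family $(x_s)$ in $X$, indexed by the binary words $s$ of length $|s|\le m$, such that $x_s=(x_{s0}+x_{s1})/2$ for $|s|<m$. The node $x_s$ is even or odd according to the parity of $|s|$, and it is a leaf if $|s|=m$. The tree is \textbf{$\theta$-separated} if $\|x_s-x_t\|>\theta$ for \emph{all} $s\ne t$. Separating the even nodes from the odd ones is also the obstruction behind the theorem in \cite{Cep}.

\begin{lemma}\label{lem:alt}
Let $g,h:X\to\RR$ be convex and $u:=g+h$. Suppose that $g-h\ge1$ at the even nodes and $g-h\le-1$ at the odd nodes of a tree of height $m$. Then $u(x_s)\ge u(x_\emptyset)+2m$ for some leaf $x_s$.
\end{lemma}

\begin{proof}
At each pair $(x_{s0},x_{s1})$ we have $\Delta_u=\Delta_g+\Delta_h\ge|\Delta_{g-h}|\ge2$. Hence $u(x_{si})\ge u(x_s)+2$ for some $i\in\{0,1\}$. Apply this $m$ times, starting at the root.
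\end{proof}

\begin{lemma}\label{lem:trees}
\begin{itemize}
\item[$1^\circ$] A bounded convex set $M$ with $\Gamma(M)>5\theta>0$ contains $\theta$-separated trees of every height.
\item[$2^\circ$] If $X$ is not an SHG space, then there is $\theta\in(0,1]$ with the following property: in every countable cover of $\BB_X$ by convex sets, some member contains $\theta$-separated trees of every height.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$. We use James' classical construction. Put $\rho:=5\theta$ and $\eta:=\rho/40$. Take $y^{**}$ in the weak$^*$ closure of $M^{\mathcal U}$ with $d(y^{**},E)>\rho$. For a finite-dimensional subspace $F\subseteq E$, the restriction of $y^{**}$ to $F^\perp\subseteq E^*$ has norm $d(y^{**},F)>\rho$. So we can choose alternately $f_k\in\BB_{E^*}$ and $y_k\in M^{\mathcal U}$ with
$$y^{**}(f_k)=\rho,\qquad f_k(y_i)=0\quad(i<k),\qquad|f_i(y_k)-\rho|<\eta\quad(i\le k).$$
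Fix $m$. Let $J_s$, $|s|\le m$, be the dyadic subintervals of $\{1,\dots,2^m\}$, and let $\bar y_s$ be the average of the $y_k$ with $k\in J_s$.

Let $s\ne t$ and $|s|\ge|t|$. Write $J_s=\{a,\dots,b\}$ and $f:=f_a-f_{b+1}$. Then $|f(y_k)-\rho|<\eta$ for $k\in J_s$, and $|f(y_k)|<2\eta$ for $k\notin J_s$. At most half of $J_t$ lies in $J_s$. Therefore
$$2\|\bar y_s-\bar y_t\|\ge f(\bar y_s)-f(\bar y_t)\ge(\rho-\eta)-(\rho/2+2\eta)=\tfrac{17}{40}\rho>2\theta.$$
Represent each $y_k$ by a sequence in $M$. The finitely many inequalities $\|\bar y_s-\bar y_t\|>\theta$ hold simultaneously in some coordinate. Since $M$ is convex, this coordinate gives the required tree.

$2^\circ$. By Proposition \ref{prop:GR} there is $\varepsilon>0$ such that, whenever convex sets $M_n$ cover $\BB_X$, we have $\Gamma(M_n\cap\BB_X)\ge\varepsilon$ for some $n$. Apply $1^\circ$ with $\theta:=\min\{1,\varepsilon/6\}$.
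\end{proof}

\section{On Strong Separation of Sets Based on Differences of Convex Functions}\label{sec:strong}

\subsection{Separation with a fixed subtracted function}

We first ask for one convex function that takes over the role of the norm for all pairs of sets.

\begin{theorem}\label{th:kernel}
For every Banach space $X$, the statements below are equivalent:
\begin{itemize}
\item[$1^\circ$] $X$ is an SHG space.
\item[$2^\circ$] There is a continuous convex $u:X\to\RR$ with $\Delta_u(x,y)\ge1$ whenever $\|x-y\|\ge1$.
\item[$3^\circ$] There is a continuous convex $u:X\to\RR$ such that, for all non-empty sets with $d(\Omega^1,\Omega^2)\ge1$, some continuous convex $g$ satisfies $g-u\ge1$ on $\Omega^1$ and $g-u\le-1$ on $\Omega^2$.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$: Let $J:X\to Y$ be an isomorphic embedding with $\|Jx\|\ge\|x\|$, and let $T:H\to Y$ be an operator from a Hilbert space with dense range and $\|T\|\le1$. Define
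$$v(y):=\inf\{\|\xi\|^2\mid\xi\in H,\ \|y-T\xi\|<1/3\}\qquad(y\in Y).$$
This function is finite and convex, and it vanishes near the origin. So it is continuous. Let $\|y-y'\|\ge1$, and let $\xi,\xi'$ be admissible for $y,y'$. Then $\|\xi-\xi'\|\ge1/3$, and the parallelogram law gives
$$v\Big(\frac{y+y'}2\Big)\le\Big\|\frac{\xi+\xi'}2\Big\|^2\le\frac{\|\xi\|^2+\|\xi'\|^2}2-\frac1{36}.$$
Hence $u:=36\,v\circ J$ satisfies $2^\circ$.

$2^\circ\Longrightarrow1^\circ$: Let $\theta>0$ and $v:=u(\cdot/\theta)$. Then $b:=\inf_{\BB_X}v$ is finite. In a $\theta$-separated tree we have $\Delta_v(x_{s0},x_{s1})\ge1$, so $v$ increases by at least $1$ at each step along a suitable branch. Thus the convex set $\{x\in\BB_X\mid v(x)\le k\}$ contains no such tree of height greater than $k-b$. These sets cover $\BB_X$ as $k$ runs through $\NN$. Since $\theta$ is arbitrary, Lemma \ref{lem:trees} ($2^\circ$) gives $1^\circ$.

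$2^\circ\Longrightarrow3^\circ$: Put $g:=1+\sup_{x\in\Omega^1}\ell_x$. This convex function is at most $u+1$, hence continuous. It equals $u+1$ on $\Omega^1$, and by \eqref{eq:tangent} it is at most $u-1$ on $\Omega^2$.

$3^\circ\Longrightarrow2^\circ$: For $\|x-y\|\ge2$, apply $3^\circ$ to $\{(x+y)/2\}$ and $\{x,y\}$. We get $\Delta_u(x,y)=\Delta_g(x,y)-\Delta_{g-u}(x,y)\ge2$. So $u(2\,\cdot)$ satisfies $2^\circ$.
\end{proof}

\begin{remark}
Uniform convexity at a single scale, as in $2^\circ$, is studied in \cite{GR1}. For $X=c_0$ and the inclusion $T:\ell_2\to c_0$, the construction gives $u(x)=36\sum_n\max\{|x_n|-1/3,0\}^2$. This function is unbounded on the unit ball, which explains why there is no conflict with \cite{Cep}.
\end{remark}

\subsection{Separation with both convex functions free}

Now both convex functions may depend on the two sets, and no uniformity is assumed. The next proposition is the central step.

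\begin{proposition}\label{prop:bad}
Suppose that $X$ is not an SHG space and that $\kappa:=\dens X$ is non-exceptional and has uncountable cofinality. Then $X$ contains two non-empty bounded sets at positive distance that no d.c.\ function separates strongly.
\end{proposition}

\begin{proof}
\textit{Step 1: Construction of the sets.} Take $\theta\in(0,1]$ from Lemma \ref{lem:trees} ($2^\circ$), the map $c$ from Lemma \ref{lem:colour}, and the vectors $z_\alpha$ from \eqref{eq:riesz}. For $a=(\alpha_1,\dots,\alpha_4)\in\kappa^4$ put
$$z(a):=\sum_{i=1}^410^iz_{\alpha_i}.$$
If $i$ is the largest index at which $a$ and $a'$ differ, then
\begin{equation}\label{eq:far}
\|z(a)-z(a')\|\ge\tfrac12\,10^i-2\sum_{1\le l<i}10^l\ge5.
\end{equation}

Let $Q$ be a dense $\mathbb Q$-linear subspace of $X$ of cardinality $\kappa$. There are at most $\kappa$ trees that are $\theta$-separated and have all their nodes in $Q\cap\intt(2\BB_X)$. List them, with repetitions if necessary, as $(\tau_\xi)_{\xi<\kappa}$. Define
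\begin{align*}
\Omega^1&:=\{z(a)+x\mid a\in\kappa^4,\ x\text{ is an even node of }\tau_{c(a)}\},\\
\Omega^2&:=\{z(a)+x\mid a\in\kappa^4,\ x\text{ is an odd node of }\tau_{c(a)}\}.
\end{align*}
These sets are bounded. They are non-empty because $c$ is onto and the list contains trees of height $1$. Different nodes attached to the same $a$ are more than $\theta$ apart. By \eqref{eq:far}, nodes attached to different $a$ are at least $1$ apart. Hence $d(\Omega^1,\Omega^2)\ge\theta$.

\textit{Step 2: Two countable covers.} Suppose that continuous convex functions $g,h$ satisfy \eqref{eq:normal}, and put $u:=g+h>0$. The sets
$$I_j:=\{\alpha<\kappa\mid u(5\cdot10^iz_\alpha)\le j\text{ for }i=1,\dots,4\}$$
increase and cover $\kappa$. Fix $j$ with $c(I_j^4)=\kappa$. The sets
$$M_k:=\{x\in X\mid\|x\|<2,\ u(5x)<k\}\qquad(k\in\NN)$$
are open and convex, and they cover $\BB_X$. Fix $k$ such that $M_k$ contains $\theta$-separated trees of every height. For $a\in I_j^4$ and $x\in M_k$, convexity gives
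\begin{equation}\label{eq:bound}
0<u(z(a)+x)\le\frac15\Big(\sum_{i=1}^4u(5\cdot10^iz_{\alpha_i})+u(5x)\Big)\le\frac{4j+k}5.
\end{equation}

\textit{Step 3: The contradiction.} Take a $\theta$-separated tree in $M_k$ whose height $m$ satisfies $2m>(4j+k)/5$. Replace its leaves by nearby points of $Q$ and recompute the other nodes as averages. If the change is small enough, the new tree is still $\theta$-separated and lies in $M_k\cap Q$. So it equals $\tau_\xi$ for some $\xi$, and $\xi=c(a)$ for some $a\in I_j^4$. The translated tree $z(a)+\tau_\xi$ has its even nodes in $\Omega^1$ and its odd nodes in $\Omega^2$. By Lemma \ref{lem:alt}, $u$ exceeds $2m$ at one of its leaves. This contradicts \eqref{eq:bound}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
For a Banach space $X$, consider these statements:
\begin{itemize}
\item[$1^\circ$] $X$ is an SHG space.
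\item[$2^\circ$] Every uniformly continuous function $f:X\to\RR$ is a uniform limit on $X$ of d.c.\ functions.
\item[$3^\circ$] Any two non-empty sets at positive distance are strongly separated by a d.c.\ function.
\item[$4^\circ$] Any two non-empty sets at positive distance are separated by convex layers.
\item[$5^\circ$] Any two non-empty bounded sets at positive distance are strongly separated by a d.c.\ function.
\end{itemize}
Then $1^\circ\Longrightarrow2^\circ\Longrightarrow3^\circ\Longleftrightarrow4^\circ\Longrightarrow5^\circ$. If $\dens X$ is not exceptional, then all five statements are equivalent.
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$: Given $\varepsilon>0$, choose $\delta>0$ such that $|f(x)-f(y)|\le\varepsilon$ for $\|x-y\|\le\delta$. Replacing $f$ by $f(\delta\,\cdot)/\varepsilon$, we may assume $\varepsilon=\delta=1$, and we must approximate $f$ within $1$. Subdividing a segment shows that $|f(x)-f(y)|\le2\|x-y\|$ for $\|x-y\|\ge1$.

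Let $u$ be as in Theorem \ref{th:kernel} ($2^\circ$). The function $u-\ell_x$ is convex and non-negative, and it vanishes at $x$. By \eqref{eq:tangent} it is at least $2$ on $x+\Sp_X$. Hence $u(y)-\ell_x(y)\ge2\|x-y\|$ for $\|x-y\|\ge1$. Treating the cases $\|x-y\|\le1$ and $\|x-y\|\ge1$ separately, we obtain
$$f(x)+\ell_x(y)\le f(y)+u(y)+1\qquad(x,y\in X).$$
So the convex function $g:=\sup_{x\in X}(f(x)+\ell_x)$ satisfies $f+u\le g\le f+u+1$. It is therefore continuous, and $|f-(g-u)|\le1$.

$2^\circ\Longrightarrow3^\circ$: With $r:=d(\Omega^1,\Omega^2)$, approximate $d(\cdot,\Omega^2)-r/2$ within $r/4$.

Proposition \ref{prop:layers} gives $3^\circ\Longleftrightarrow4^\circ$, and $5^\circ$ is a special case of $3^\circ$.

$5^\circ\Longrightarrow1^\circ$: Let $\kappa:=\dens X$ be non-exceptional. If $\kappa=\aleph_0$, then $X$ is Hilbert-generated. If $\kappa$ has uncountable cofinality, we apply Proposition \ref{prop:bad}.

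Otherwise $\kappa$ is a limit cardinal and the supremum of a sequence of infinite cardinals $\kappa_n<\kappa$. Write a dense subset of $X$ as a union of sets $A_n$ with $|A_n|\le\kappa_n$. Let $X_n$ be the closed span of $A_n$ and $\{z_\alpha\mid\alpha<\kappa_n^{++}\}$, with $z_\alpha$ as in \eqref{eq:riesz}. Then $\dens X_n=\kappa_n^{++}$, which is non-exceptional and has uncountable cofinality. Statement $5^\circ$ passes to closed subspaces by restriction. So each $X_n$ is an SHG space by Proposition \ref{prop:bad}, and Lemma \ref{lem:union} gives $1^\circ$.
\end{proof}

\begin{remark}\label{rem:product}
For every $X$, whatever its density, $X$ is an SHG space if and only if $X\times H$ satisfies $3^\circ$ for every Hilbert space $H$. Indeed, the product of an SHG space and a Hilbert space is an SHG space, and for the converse one takes $\dens H=(\dens X)^{++}$.
\end{remark}

\begin{remark}
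In $3^\circ$, sets at positive distance cannot be replaced by disjoint closed sets in any infinite-dimensional space. If a convex $u:X\to\RR$ satisfies $u\le b$ on $4r\BB_X$, then $u\le(u(2x)+b)/2$ on $x+2r\BB_X$. So for each d.c.\ function there is $r>0$ such that the function is Lipschitz on every ball of radius $r$. With $z_n$ from \eqref{eq:riesz}, consider the disjoint closed sets
$$\{10z_k+z_n/k\mid k,n\ge1\}\qquad\text{and}\qquad\{10z_k+(1+1/n)z_n/k\mid k,n\ge1\}.$$
Fixing $k>2/r$ and letting $n\to\infty$ shows that the function does not separate them strongly.
\end{remark}

\section{On Cone Separation and Strict Separation Based on Bishop-Phelps Envelopes}\label{sec:cones}

We call two cones \textbf{topologically separated} if $C\cap\cl K=K\cap\cl C=\{0_X\}$. This is necessary for strict separation by any continuous positively homogeneous function. It holds for all closed cones with $C\cap K=\{0_X\}$.

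\subsection{Cone separation in the given norm}

\begin{proposition}\label{prop:env}
Let the norm be LUR, and let $C,K$ be cones with $C\cap\cl K=\{0_X\}$. Then there is a non-empty set $D\subseteq2\BB_{X^*}$ such that
$$\psi_D>0\ \text{ on }C\setminus\{0_X\},\qquad\psi_D\le0\ \text{ on }K,\qquad\psi_D<0\ \text{ on }K\setminus\cl C.$$
If the norm is uniformly convex and $d(B_C,B_K)>0$, then this $\psi_D$ separates $C$ and $K$ strongly.
\end{proposition}

\begin{proof}
For $c\in B_C$ choose $c^*\in\Sp_{X^*}$ with $c^*(c)=1$. For $c\in B_C$ and $k\in B_K$ put
$$t(c,k):=\min\{1,1-c^*(k)\},\qquad r(c):=\inf_{k\in B_K}t(c,k),\qquad s(k):=\inf_{c\in B_C}t(c,k).$$
We have $1-c^*(k)\ge2-\|c+k\|$. So the LUR property at $c$ gives $r(c)>0$, and the LUR property at $k$ gives $s(k)>0$ if $k\notin\cl C$. Under the assumptions of the last statement, $r$ and $s$ have a positive lower bound.

Let $D:=\{(1+r(c))c^*\mid c\in B_C\}$. Then $\psi_D(c)\ge r(c)$ for $c\in B_C$. With $t=t(c,k)$ we also have
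$$(1+r(c))\,c^*(k)\le(1+r(c))(1-t)\le1-t^2\le1-s(k)^2.$$
Hence $\psi_D(k)\le-s(k)^2$ for $k\in B_K$. All claims follow by homogeneity.
\end{proof}

\begin{theorem}\label{th:norm}
The statements below are equivalent:
\begin{itemize}
\item[$1^\circ$] The norm of $X$ is LUR.
\item[$2^\circ$] Any two topologically separated cones are strictly separated by a Bishop-Phelps envelope.
\item[$3^\circ$] Any two closed cones with $d(B_C,B_K)>0$ are strictly separated in a symmetric way by a Bishop-Phelps envelope.
\end{itemize}
Moreover, $3^\circ$ holds with ``strongly'' in place of ``strictly'' if and only if the norm is uniformly convex.
\end{theorem}

\begin{proof}
Proposition \ref{prop:env} gives $1^\circ\Longrightarrow2^\circ$ and the sufficiency of uniform convexity. Clearly $2^\circ\Longrightarrow3^\circ$.

For both converses, consider unit vectors $x_n,y_n$ with $\|x_n+y_n\|\to2$ and $\|x_n-y_n\|\ge\varepsilon$, where $0<\varepsilon\le1$. A norming functional of $x_n+y_n$ shows that the norm is at least $\|x_n+y_n\|-1$ on the segment $[x_n,y_n]$. For $i=0,\dots,3$ put
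$$p_{n,i}:=x_n+\frac{i\varepsilon}4\cdot\frac{y_n-x_n}{\|y_n-x_n\|}\in[x_n,y_n],\qquad w_{n,i}:=\frac{p_{n,i}}{\|p_{n,i}\|}.$$
Then $\|w_{n,i}-p_{n,i}\|\to0$, and after omitting finitely many $n$ all these distances are below $\varepsilon/16$. Each $\sigma_D$ is convex and Lipschitz, and the $w_{n,i}$ are unit vectors. Hence
\begin{equation}\label{eq:asym}
\limsup_{n\to\infty}\big(2\psi_D(w_{n,i})-\psi_D(w_{n,i-1})-\psi_D(w_{n,i+1})\big)\le0\qquad(i=1,2).
\end{equation}

$3^\circ\Longrightarrow1^\circ$: If the norm is not LUR, we can take $x_n=x$ for all $n$. Put $P^1:=\{x\}\cup\{w_{n,2}\mid n\in\NN\}$ and $P^2:=\{w_{n,1}\mid n\in\NN\}$. Comparing distances to $x$ gives $d(P^1,P^2)\ge\varepsilon/8$, and both sets lie in $x+\frac9{16}\BB_X$. So the closed cones
$$C:=\RR_+\cdot\cl(P^1\cup-P^2),\qquad K:=-C$$
satisfy $d(B_C,B_K)>0$. Apply $3^\circ$. Replacing $D$ by $-D$ if necessary, we get $\psi_D<0$ on $P^1$ and $\psi_D>0$ on $P^2$. For $i=1$, the left side of \eqref{eq:asym} is then at least $-\psi_D(x)>0$, a contradiction.

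Finally, suppose that the strong version of $3^\circ$ holds and that the norm is not uniformly convex. Take $x_n,y_n$ as above. The norm is LUR by the previous step, so $(x_n)$ has no convergent subsequence. Passing to a subsequence and decreasing $\varepsilon$ before defining the $w_{n,i}$, we may assume $\|x_n-x_m\|\ge2\varepsilon$ for $n\ne m$. Then the points $w_{n,i}$ are pairwise at least $\varepsilon/8$ apart. Let $C$ and $K$ be the unions of the rays through those with even and odd $i$, respectively. These cones are closed, and strong separation in either order contradicts \eqref{eq:asym} for $i=1$ or $i=2$.
\end{proof}

\begin{remark}
Garc\'ia-Casta\~no and Melguizo-Padial \cite[Th.~3.5, Cor.~3.6, Sec.~4]{GM} separate a set with a compact set of directions from a closed cone by finitely many Bishop-Phelps cones, combined through a maximum. They assume that every unit vector is a denting point of $\BB_X$. Theorem \ref{th:norm} needs no compactness and identifies the norms for which envelopes separate all pairs. Suprema of tangent functions are a classical source of d.c.\ representations in Hilbert spaces; compare Asplund \cite{Asp} and Thach \cite{Thach}.
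\end{remark}

\subsection{Separation of cones and sets up to renorming}

\begin{theorem}\label{th:strict}
The statements below are equivalent:
\begin{itemize}
\item[$1^\circ$] $X$ has an equivalent LUR norm.
\item[$2^\circ$] Any two topologically separated cones are strictly separated by a difference of two continuous sublinear functions.
\item[$3^\circ$] Any two non-empty sets with $\Omega^1\cap\cl\Omega^2=\Omega^2\cap\cl\Omega^1=\emptyset$ are strictly separated by a difference of two Lipschitz convex functions.
\item[$4^\circ$] Every closed subset of $X$ equals $\{\varphi\le0\}$ for some d.c.\ function $\varphi$.
\item[$5^\circ$] For any two non-empty bounded sets at positive distance, some d.c.\ function is positive on the first and non-positive on the second.
\end{itemize}
\end{theorem}

\begin{proof}
$1^\circ\Longrightarrow2^\circ$ follows from Proposition \ref{prop:env}.

$1^\circ\Longrightarrow3^\circ,4^\circ$: Give $X\times\RR$ an LUR norm. If non-empty sets satisfy $\Omega^1\cap\cl\Omega^2=\emptyset$, then the cones $C^i:=\RR_+\cdot(\Omega^i\times\{1\})$ satisfy $C^1\cap\cl C^2=\{0\}$. Apply Proposition \ref{prop:env} and put $\varphi(x):=\psi_D(x,1)$. This is a difference of Lipschitz convex functions. It is positive on $\Omega^1$, non-positive on $\Omega^2$, and negative on $\Omega^2\setminus\cl\Omega^1$. This proves $3^\circ$. For a closed set $F\notin\{\emptyset,X\}$, the choice $\Omega^1=X\setminus F$, $\Omega^2=F$ proves $4^\circ$. The other two closed sets are represented by constants.

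Each of $3^\circ$ and $4^\circ$ clearly implies $5^\circ$.

$5^\circ\Longrightarrow1^\circ$: Fix $\varepsilon>0$ and a well-ordering $\prec$ of $X$. For $n\ge1$ and $z\in X$ put
$$E_{n,z}:=\{x\in n\BB_X\mid\|x-z\|\le\varepsilon-1/n,\ \ \|x-w\|\ge\varepsilon\text{ for all }w\prec z\},\qquad A_n:=\bigcup_{z\in X}E_{n,z}.$$
The sets $A_n$ cover $X$: given $x$, use the first $z$ with $\|x-z\|<\varepsilon$ and a large $n$. For fixed $n$, the non-empty sets $E_{n,z}$ have diameter at most $2\varepsilon$ and mutual distances at least $1/n$. So their open $1/(2n)$-neighbourhoods $U_{n,z}$ are pairwise disjoint.

For $A_n\ne\emptyset$, let $F_n:=(n+1)\BB_X\setminus\bigcup_zU_{n,z}$. This set is non-empty and $d(A_n,F_n)\ge1/(2n)$. By $5^\circ$ there are continuous convex $g_n,h_n$ with $g_n>h_n$ on $A_n$ and $g_n\le h_n$ on $F_n$. The countably many sets
$$X_{n,q}:=\{x\in A_n\mid h_n(x)\le q<g_n(x)\}\qquad(q\in\mathbb Q)$$
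cover $X$.

Given $x\in X_{n,q}$, choose an open half-space $H\ni x$ that misses the closed convex set $\{g_n\le q\}$. The convex set $G:=H\cap\{h_n\le q\}\cap n\BB_X$ contains $H\cap X_{n,q}$. It misses $F_n$, because $g_n>h_n$ on $G$. Being connected, $G$ lies in a single $U_{n,z}$. Hence $H\cap X_{n,q}\subseteq U_{n,z}\cap A_n=E_{n,z}$ has diameter at most $2\varepsilon$. Proposition \ref{prop:MOT} gives $1^\circ$.

$2^\circ\Longrightarrow1^\circ$: We may assume $\dim X\ge2$. Write $X=Y\oplus\RR e$ with a closed hyperplane $Y$. Applying $2^\circ$ to the cones $\RR_+\cdot(e+\Omega^i)$, where $\Omega^i\subseteq Y$, shows that $Y$ satisfies $3^\circ$. So $Y$, and with it $X\cong Y\times\RR$, has an equivalent LUR norm.
\end{proof}

\begin{remark}
The proof of $5^\circ\Longrightarrow1^\circ$ adapts known methods of renorming theory. The sets $E_{n,z}$ come from Stone's proof of paracompactness, whose role in LUR renorming is developed in \cite{OT}. The link between LUR norms and representations of open sets as countable unions of differences of closed convex sets is, to our knowledge, due to Raja (cf.\ \cite{Raja99,Raja03}).
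\end{remark}

A continuous sublinear function is bounded on bounded sets. For this reason the conic analogue of Theorem \ref{th:main} leads back to superreflexivity. The next statement is a homogeneous form of the theorem in \cite{Cep}.

\begin{proposition}\label{prop:super}
$X$ is superreflexive if and only if any two closed cones with $d(B_C,B_K)>0$ are strongly separated by a difference of two continuous sublinear functions.
\end{proposition}

\begin{proof}
The separation property is invariant under equivalent renorming, so one implication follows from Enflo's theorem and Proposition \ref{prop:env}.

If $X=Y\oplus\RR e$ is not superreflexive, then neither is the closed hyperplane $Y$. By Lemma \ref{lem:trees} ($1^\circ$), for some $\theta>0$ the ball $\BB_Y$ contains a $\theta$-separated tree $\tau_m$ of each height $m$. Take $z_m\in\Sp_Y$ as in \eqref{eq:riesz}, and let $\Omega^1$ and $\Omega^2$ consist of the even and odd nodes of the trees $e+10z_m+\tau_m$. These are closed subsets of $e+11\BB_Y$ at positive distance. The map $x\mapsto x/\|x\|$ is bi-Lipschitz on $e+11\BB_Y$, so the cones $\RR_+\cdot\Omega^i$ are closed and their norm-bases are at positive distance.

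Suppose that $g-h$, with $g,h$ continuous and sublinear, separates these cones strongly. Since $d(e,Y)>0$, after scaling we have $g-h\ge1$ on $\Omega^1$ and $g-h\le-1$ on $\Omega^2$. By Lemma \ref{lem:alt}, $g+h$ is unbounded on $e+11\BB_Y$, which is impossible.
\end{proof}

\begin{example}
The three classes of spaces obtained above are different. For the renorming facts used here, see \cite{DGZ}.
\begin{itemize}
\item The spaces $\ell_1$, $L_1[0,1]$, $C[0,1]$ and $c_0(\Lambda)$, with $\Lambda$ any infinite set, are Hilbert-generated but not superreflexive. All statements of Theorem \ref{th:main} hold in them, while the separation property of Proposition \ref{prop:super} fails.
\item The space $\ell_1(\omega_1)$ has an equivalent LUR norm but is not an SHG space. Any two non-empty disjoint closed sets in it are strictly separated by a d.c.\ function. Yet for some pair of bounded sets at positive distance, no d.c.\ function leaves a gap. The same happens in some reflexive spaces: take the reflexive space of \cite{KT} with no equivalent uniformly G\^ateaux smooth norm, and use Remark \ref{rem:product}.
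\item The space $\ell_\infty$ has no equivalent LUR norm. So it contains two bounded sets at positive distance that no d.c.\ function separates even strictly.
\end{itemize}
\end{example}

\section{Conclusions}\label{sec:concl}

Once differences of convex functions are admitted, symmetric separation needs no assumption on the convex hulls of the two sets. Whether it is always possible depends only on the space. Strict separation corresponds to LUR renormability, strong separation of sets to the SHG property (for non-exceptional densities), and strong separation of cones to superreflexivity.

This has a direct consequence in optimization. Let $X$ be an SHG space, for instance any separable Banach space, and consider the minimization of a uniformly continuous function over an arbitrary closed set. By Theorems \ref{th:main} and \ref{th:strict}, the feasible set is described exactly by one d.c.\ inequality, and the objective is within any prescribed $\varepsilon>0$ of a d.c.\ function. So the problem can be replaced by a d.c.\ program with the same feasible set, whose minimizers are $2\varepsilon$-minimizers of the original problem.

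We do not know whether $5^\circ\Longrightarrow1^\circ$ in Theorem \ref{th:main} holds when $\dens X$ is an exceptional cardinal $\mu^+$. In a counterexample, every closed subspace of smaller density would be an SHG space, since it lies in a closed subspace of density $\mu$.

\end{document}
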